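# On the edge eigenvalues of estimated precision matrices of autoregressive panels: limit laws and the sharp detection boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Short structural changes in an autoregression can push eigenvalues of its precision matrix out of the bulk spectrum. We determine how far estimation noise alone does so. The data are $B$ independent AR($p$) series of length $n$ with sub-Gaussian innovations of unit variance, and the precision matrix is estimated by banded least squares. The spectral edge is assumed to be regular, which holds for every nonzero AR(1) coefficient and for almost every causal AR($p$) model.

Suppose that $(\log n)^{13}\ll B\ll n^3$ and that there is no change. We show that the extreme eigenvalue overshoots the edge by an explicit multiple of $\{B^{-1}\log(n/B^{1/3})\}^{2/3}$, with Gumbel fluctuations. This gives a critical region in closed form. For Gaussian innovations, a known baseline and $\log n\ll B\ll n^3$, the same overshoot is the minimax boundary for detecting an outlier among well-conditioned alternatives, including the constant. Isolated outliers are asymptotically normal when their variance does not degenerate.

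## 1 Introduction and main results

Consider a panel of $B=B(n)$ independent time series generated by
$$
y_{j,t}=\underline\phi_t^\top x_{j,t}+z_{j,t},\qquad x_{j,t}=(y_{j,t-1},\dots,y_{j,t-p})^\top,\qquad 1\le j\le B,\quad 1\le t\le n, \tag{1.1}
$$
where $y_{j,t}=0$ for $t\le0$. The order $p$ is fixed. The innovations are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. Each series has precision matrix $\Omega=L^\top L$, where $L$ is unit lower triangular with $L_{t,t-k}=-\phi_{t,k}$ for $1\le k\le p$.

In the *null model*, $\underline\phi_t=\underline\phi$ for all $t$, and $\phi(z)=1-\sum_k\phi_kz^k$ has no zeros in $|z|\le1$. Its precision matrix is denoted by $\Omega_0$. The bulk spectrum of $\Omega_0$ is the range $[a,b]$ of $f(\theta)=|\phi(e^{-i\theta})|^2$.

Yang (2021) showed for $p=1$ that changing the coefficient at finitely many times, which he calls the structural change model (SCM), leaves the bulk intact but can create outlying eigenvalues. He proposed to test for a change by estimating these outliers from a panel. He left open the distribution of the estimated outliers under both hypotheses, and therefore the critical region, as well as the case $p>1$. Behind this lies a more basic question: how far from the bulk must an outlier be before any procedure can see it? We answer these questions for the following estimator.

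For each $t$, estimate $\underline\phi_t$ by least squares across the panel, using the $p\wedge(t-1)$ available lags, and set $\widehat\Omega=\widehat L^\top\widehat L$. This is the Gaussian maximum likelihood estimator in (1.1). It is also the banded Cholesky estimator of Wu and Pourahmadi (2003) and Bickel and Levina (2008) with known innovation variance. We use it in place of the $\ell_1$-constrained estimator in Yang (2021).

Fix one edge $\lambda_*\in\{a,b\}$, and put $\varsigma=1$ if $\lambda_*=b$ and $\varsigma=-1$ if $\lambda_*=a$. For a symmetric matrix $A$, let
$$
D(A)=\max_{\|v\|=1}\varsigma\,(v^\top Av-\lambda_*),
$$
which equals $\lambda_{\max}(A)-b$ or $a-\lambda_{\min}(A)$. Let $\mathcal N_n(E)$ be the number of eigenvalues $\lambda$ of $\widehat\Omega$ with $\varsigma(\lambda-\lambda_*)>E$.

**Assumption 1.1 (regular edge).** The equation $f(\theta)=\lambda_*$ has a unique solution $\theta_0\in[0,\pi]$. Moreover, $\theta_0\ne\pi/2$ and $c:=|f''(\theta_0)|/2>0$.

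The function $f$ is a polynomial in $\cos\theta$, and every polynomial of degree $p$ that is positive on $[-1,1]$ arises in this way up to a scalar factor. The exceptions to Assumption 1.1 therefore lie on a proper algebraic subset, and the assumption holds for almost every $\underline\phi$.

**Assumption 1.2.** We have $B=o(n^3)$, and at least one of the following holds:

(a) $(\log n)^{13}=o(B)$;

(b) the innovations are Gaussian and $\log n=o(B)$.

Let $d=1$ if $\theta_0\in\{0,\pi\}$, and $d=2$ otherwise. Let $\Gamma$ be the covariance matrix of $p$ consecutive values of the stationary null process. With $\varphi=\phi(e^{-i\theta_0})$ and $\underline e=(e^{-ik\theta_0})_{k=1}^p$, define
$$
\gamma_0=-2\varsigma\operatorname{Re}(\bar\varphi\,\underline e),\qquad \gamma_1=-2\varsigma\varphi\,\underline e,\qquad s_0=\gamma_0^\top\Gamma^{-1}\gamma_0,\qquad s_1=\tfrac{d-1}{2}\,\gamma_1^*\Gamma^{-1}\gamma_1,
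$$
and put $\sigma^2=s_0+s_1$ and $r=s_1/\sigma^2$. We have $s_0>0$. This is clear if $d=1$. If $d=2$, then $p\ge2$, and the first two entries of $\underline e$ are linearly independent over $\mathbb R$.

Next, let
$$
C_1=\frac1\pi,\qquad C_2=\bigg\{\frac{4r}{\pi}\prod_{k\ge2}\Big(1+\frac{4r}{(k-1)(k+2)}\Big)\bigg\}^{1/2}. \tag{1.2}
$$
The product formula for the sine function gives $C_2^2=3\cos(\frac\pi2\sqrt{9-16r})/\{\pi^2(2r-1)\}$, extended by continuity at $r=1/2$. Lastly, let
$$
\ell_n=\log n+\frac13\log\frac{3\sigma^2}{8c^2B},\qquad \delta_n=\Big(\frac{3\sigma^2\ell_n}{8\sqrt c\,B}\Big)^{2/3},
$$
$$
\ell_n^*=\ell_n+\frac{3d-1}{6}\log\ell_n+\log C_d,\qquad q_n(x)=\Big(\frac{3\sigma^2(\ell_n^*+x)}{8\sqrt c\,B}\Big)^{2/3}.
$$
The condition $B=o(n^3)$ says exactly that $\ell_n\to\infty$. Our first result describes the null model.

**Theorem 1.1.** *Suppose that the null model and Assumptions 1.1 and 1.2 hold.*

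*(i) $D(\widehat\Omega)/\delta_n\to1$ in probability.*

*(ii) Under Assumption 1.2(a), for every $x\in\mathbb R$, the count $\mathcal N_n(q_n(x))$ converges in distribution to a Poisson variable with mean $e^{-x}$. In particular,*
$$
P\Big(\frac{8\sqrt c\,B}{3\sigma^2}\,D(\widehat\Omega)_+^{3/2}-\ell_n^*\le x\Big)\to\exp(-e^{-x}).
$$

*(iii) Under Assumption 1.2(a), assertion (ii) remains true when $\lambda_*$, $c$, $\sigma$ and $r$ are computed from the pooled least squares estimator of $\underline\phi$.*

Thus $\{D(\widehat\Omega)>q_n(x_\alpha)\}$, with $x_\alpha=-\log\{-\log(1-\alpha)\}$, is a critical region of asymptotic level $\alpha$. It does not depend on the innovation law. For AR(1) with coefficient $\rho\ne0$, the edges are $(1\pm|\rho|)^2$, and
$$
d=1,\qquad c=|\rho|,\qquad \sigma^2=4(1\pm|\rho|)^2(1-\rho^2).
$$

The overshoot $\delta_n$ is of smaller order than the usual operator norm bound $\sqrt{\log n/B}$. Heuristically, a vector spread over $1/\kappa$ time points loses $\kappa^2$ against the edge and gains $\sqrt{\kappa\ell_n/B}$ from the noise in the best window. The two terms balance when $\kappa^3\asymp\ell_n/B$.

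Now we turn to the alternatives. Fix $K>b\vee a^{-1}$. Let $\mathcal P_K$ be the class of all models (1.1) whose precision matrix has spectrum in $[K^{-1},K]$, and let $\mathcal P_K(\delta)$ be the subclass with $D(\Omega)\ge\delta$. The number, the locations and the shapes of the changes are unrestricted. Given a threshold $t_n$, consider the test
$$
\text{reject if}\qquad D(\widehat\Omega)>t_n\quad\text{or}\quad D(2\widehat\Omega-\Omega_0)>3\delta_n. \tag{1.3}
$$
The second condition takes care of outliers with very concentrated eigenvectors.

**Theorem 1.2.** *Suppose that Assumptions 1.1 and 1.2 hold and that $\underline\phi$ is known. Fix $\varepsilon\in(0,1)$.*

*(i) The second event in (1.3) has null probability tending to zero. If $t_n\le(1+\varepsilon/2)\delta_n$, then the power of (1.3) tends to one uniformly over $\mathcal P_K((1+\varepsilon)\delta_n)$.*

*(ii) If the innovations are Gaussian, then every sequence of tests satisfies*
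$$
\liminf_{n\to\infty}\Big\{P_0(\text{reject})+\sup_{P\in\mathcal P_K((1-\varepsilon)\delta_n)}P(\text{accept})\Big\}\ge1,
$$
*where $P_0$ is the null law. This remains true if the alternatives are restricted to changes within one interval of length $O((B/\ell_n)^{1/3})=o(n)$.*

By Theorem 1.1(i), the choice $t_n=(1+\varepsilon/2)\delta_n$ makes both error probabilities vanish in (i). Under Assumption 1.2(a), the choice $t_n=q_n(x_\alpha)$ gives asymptotic level $\alpha$ with the same power. Hence, in Gaussian panels, the distance that noise produces in $\widehat\Omega$ is exactly the distance below which no method can detect outliers uniformly.

Our last result concerns outliers that stay away from the bulk. For a vector $v$, write $\underline v_t=(v_{t-1},\dots,v_{t-p})^\top$, and let $\Gamma_t=\operatorname{var}(x_{1,t})$. For $t\le p$, these objects are restricted to the available lags.

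**Theorem 1.3.** *Let $\log n=o(B)$, and consider a sequence of models in $\mathcal P_K$. Suppose that the distance from $\lambda_i(\Omega)$, $i=i_n$, to all other eigenvalues of $\Omega$ is bounded away from zero, and let $v$ be a corresponding unit eigenvector. If $\Xi_n=4\sum_t(Lv)_t^2\,\underline v_t^\top\Gamma_t^{-1}\underline v_t$ is bounded away from zero, then*
$$
\sqrt{B/\Xi_n}\,\{\lambda_i(\widehat\Omega)-\lambda_i(\Omega)\}\xrightarrow{D}N(0,1).
$$

For banded estimators, Bickel and Levina (2008) obtained operator norm rates, and Anderson and Zeitouni (2008) proved a central limit theorem for linear spectral statistics of banded sample covariance matrices. We are not aware of an earlier limit law for the extreme eigenvalues of a banded precision matrix estimator. Arias-Castro et al. (2018) studied the related problem of detecting an autoregressive segment in white noise.

Our proof compares $\widehat\Omega$ with a Schrödinger operator with white noise potential. For $d=1$ this operator is scalar and well understood. The constant $1/\pi$ goes back to Frisch and Lloyd (1960) and Halperin (1965), the Gumbel law is due to McKean (1994), and Poisson statistics were proved by Dumaz and Labbé (2020). Han (2023) obtained the same operator as the edge limit of a lattice model at a disorder strength corresponding to $B\asymp n^3$, and conjectured Poisson statistics for stronger disorder.

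For $d=2$ the limit has two coupled channels. Fyodorov and Le Doussal (2026) and Fyodorov (2026) computed the density of states and its tail for multichannel operators in the Dyson symmetry classes. The value $r=1/2$ is the two-channel orthogonal class. For other values of $r$, the limit law and the constant $C_2$ appear to be new. We treat all cases together by expanding around an optimal potential, an idea of Halperin and Lax (1966). The expansion is a form of Laplace's method for Gaussian measures (see Ellis and Rosen, 1982), which we carry out with the Rice formula.

The rest of the article is organized as follows. Section 2 introduces the limiting operator, compares it with $\widehat\Omega$, and proves Theorem 1.1. Sections 3 and 4 prove Theorems 1.2 and 1.3. Section 5 proves the limit theorem for the operator, and Section 6 discusses the scope of the results. A coupling lemma is proved in the Appendix.

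## 2 Edge eigenvalues under the null model

### 2.1 Preliminaries

Throughout, $C$ denotes a constant that does not depend on $n$, and "w.h.p." means with probability tending to one. The *index* of a quadratic form is the largest dimension of a subspace on which the form is positive definite. The index is additive over direct sums. If $q_1\le q_2\circ J$ for a linear map $J$, then the index of $q_1$ is at most that of $q_2$.

Put $\beta_n=\sqrt{\log n/B}$ and
$$
\widehat\Gamma_t=B^{-1}\sum_jx_{j,t}x_{j,t}^\top,\qquad U_t=B^{-1/2}\sum_jx_{j,t}z_{j,t},\qquad \eta_t=\widehat\Gamma_t^{-1}U_t .
$$
Then $\eta_t/\sqrt B$ is the error of the least squares estimator at time $t$. For $t\le p$, we pad $\eta_t$ with zeros when needed.

**Lemma 2.1.** *Let $\log n=o(B)$. Uniformly over $\mathcal P_K$, w.h.p. all the events $G_t=\{\|\widehat\Gamma_t-\Gamma_t\|\le C\beta_n\}$ occur and $\max_t(\|U_t\|+\|\eta_t\|)\le C\sqrt{\log n}$. For large $n$, the vectors $\eta_tI_{G_t}$ are martingale differences whose conditional covariances have norm at most $2K$.*

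*Proof.* Each $y_{j,t}$ is a linear combination of the innovations and has variance at most $K$, so it is uniformly sub-Gaussian. Moreover, $\Gamma_t$ is a principal submatrix of $\Omega^{-1}$, so its eigenvalues are at least $K^{-1}$. Bernstein's inequality and a union bound give the first assertion. The matrix $\widehat\Gamma_t$ is determined by the past, and the conditional covariance of $U_t$ is $\widehat\Gamma_t$. This gives the second assertion. $\square$

Since $(\widehat Lv)_t=(Lv)_t-B^{-1/2}\underline v_t^\top\eta_t$, we have
$$
v^\top(\widehat\Omega-\Omega)v=-2B^{-1/2}\sum_{t=1}^n(Lv)_t\,\underline v_t^\top\eta_t+B^{-1}\sum_{t=1}^n(\underline v_t^\top\eta_t)^2. \tag{2.1}
$$

For $v\in\ell^2(\mathbb Z)$, let $(\mathcal Lv)_t=v_t-\underline\phi^\top\underline v_t$ and
$$
Q(v)=\varsigma\big(\lambda_*\|v\|^2-\|\mathcal Lv\|^2\big)=\frac1{2\pi}\int_{-\pi}^{\pi}|f(\theta)-\lambda_*|\,|\hat v(\theta)|^2\,\mathrm d\theta .
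$$
Under the null model, let $N(v)$ be $\varsigma$ times the right-hand side of (2.1), with $\mathcal L$ in place of $L$. This is a quadratic form on $\ell^2(\mathbb Z)$, and its norm is at most $C\beta_n$ w.h.p.

**Lemma 2.2.** *There is a linear extension $v\mapsto\tilde v$ from $\mathbb R^n$ to $\ell^2(\mathbb Z)$, with $\tilde v_t=0$ for $t\le0$ and $\|\tilde v\|\le C\|v\|$, such that for $0\le E\le a$,*
$$
\varsigma\,v^\top(\lambda_*I_n-\Omega_0)v+E\|v\|^2\ge Q(\tilde v)+E\|\tilde v\|^2 .
$$
*If the last $p$ coordinates of $v$ vanish, then $\tilde v$ is the extension by zero and equality holds.*

*Proof.* At the edge $b$, extend by zero. Then $v^\top\Omega_0v\le\|\mathcal L\tilde v\|^2\le b\|v\|^2$. At the edge $a$, put $\tilde v_t=\underline\phi^\top\underline{\tilde v}_t$ for $t>n$. This sequence decays exponentially, and $a\|\tilde v\|^2\le\|\mathcal L\tilde v\|^2=v^\top\Omega_0v$. The inequality then follows from $(a-E)\|v\|^2\le(a-E)\|\tilde v\|^2$. The last assertion is clear from the construction. $\square$

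Taking $E=0$ shows that the spectrum of $\Omega_0$ lies in $[a,b]$. Hence the null model belongs to $\mathcal P_K$.

### 2.2 The limiting operator

Let $H$ be the Sobolev space $H^1(\mathbb R)$ of real functions if $d=1$, and of complex functions if $d=2$. We regard it as a real Hilbert space with $\|\psi\|_H^2=\int(|\psi'|^2+|\psi|^2)$. Let
$$
F(\psi)=\tfrac4{\sqrt3}\big(\sqrt{1-r}\,|\psi|^2,\ \sqrt r\operatorname{Re}\psi^2,\ \sqrt r\operatorname{Im}\psi^2\big),
$$
where only the first coordinate is kept if $d=1$, in which case $r=0$.

For a continuous path $w$ in $\mathbb R^{2d-1}$ and an interval $I$, define $X_w^I(\psi)=\int_I\langle F(\psi),\mathrm dw\rangle$ through integration by parts. We omit $I$ when $I=\mathbb R$. Integration by parts also gives
$$
\Big|\int_I\langle g,\mathrm dw\rangle\Big|\le C\sum_{k\in\mathbb Z}\operatorname*{osc}_{I\cap[k,k+1]}(w)\int_k^{k+1}(|g|+|g'|). \tag{2.2}
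$$
Note that $\int(|F(\psi)|+|F(\psi)'|)\le C\|\psi\|_H^2$.

Let $W$ be a two-sided standard Brownian motion in $\mathbb R^{2d-1}$. Let $\mathcal I(I,u)$ be the index on $H$ of the form $X_W^I(\psi)-u\|\psi\|_H^2$. Let $\mathcal I_0(I,u)$ be the index of the same form on the functions supported in $I$. Thus $\mathcal I_0$ counts the eigenvalues below $-1$ of a $d$-channel Schrödinger operator on $I$ with white noise potential and Dirichlet conditions. Put
$$
\Psi(u)=C_d\,(u^2/2)^{(d-1)/2}e^{-u^2/2}.
$$

**Theorem 2.1.** *Let $d=1$ and $r=0$, or let $d=2$ and $0<r<1$. If $u\to\infty$ and $T\Psi(u)\to\mu\in(0,\infty)$, then both $\mathcal I([0,T],u)$ and $\mathcal I_0([1,T-1],u)$ converge in distribution to a Poisson variable with mean $\mu$.*

*Proof.* See Section 5. $\square$

### 2.3 Comparison with the limiting operator

Let $E=E_n\asymp\delta_n$ be deterministic, and define $\kappa$, $T$, $u$ and $\epsilon_n$ by
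$$
E=c\kappa^2,\qquad T=n\kappa,\qquad \frac{u^2}2=\frac{8\sqrt c\,BE^{3/2}}{3\sigma^2},\qquad \epsilon_n=\kappa^{1/4}\sqrt{\frac{\log n}{\ell_n}} .
$$
For large $n$,
$$
\kappa^3\asymp\frac{\ell_n}{B},\qquad u^2\asymp\ell_n,\qquad \frac Eu=\frac{\sqrt3\,\sigma}{4}\sqrt{\frac\kappa B},\qquad \beta_n\asymp\kappa^{5/4}\epsilon_n,\qquad \kappa^{1/4}\le\epsilon_n. \tag{2.3}
$$
Moreover, $\epsilon_n\to0$. Indeed, $\ell_n\asymp\log n$ when $B\le n$, and $\kappa$ is polynomially small in $n$ when $B>n$. Under Assumption 1.2(a), we also have $u^2\epsilon_n\le C\kappa^{1/4}\log n\to0$.

Let $V_t$ be the $(2d-1)\times p$ matrix with rows
$$
s_0^{-1/2}\gamma_0^\top,\qquad s_1^{-1/2}\operatorname{Re}(e^{2i\theta_0t}\gamma_1^\top),\qquad -s_1^{-1/2}\operatorname{Im}(e^{2i\theta_0t}\gamma_1^\top),
$$
where only the first row is kept if $d=1$. For $d=2$, neither $e^{2i\theta_0}$ nor $e^{4i\theta_0}$ equals one. Hence, for any block of $m$ consecutive times,
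$$
\sum_tV_t\Gamma^{-1}V_t^\top=mI_{2d-1}+O(1). \tag{2.4}
$$
Let $\widetilde W$ be the path on $[0,T]$ with derivative $\kappa^{-1/2}V_t\eta_t$ on $(\kappa(t-1),\kappa t)$.

**Lemma 2.3.** *Suppose that the null model and Assumptions 1.1 and 1.2 hold. On an enlarged probability space there is a Brownian motion $W$ such that, w.h.p., the oscillation of $\widetilde W-W$ on every set $[k,k+1]\cap[0,T]$ is at most $C\kappa^{1/4}\sqrt{\log n}$.*

*Proof.* See Appendix A. $\square$

**Proposition 2.1.** *Under the same assumptions, w.h.p.,*
$$
\mathcal I_0\big([1,T-1],(1+C\epsilon_n)u\big)\le\mathcal N_n(E)\le\mathcal I\big([0,T],(1-C\epsilon_n)u\big).
$$
*The same bounds hold for the eigenvalue count of $2\widehat\Omega-\Omega_0$, with $u/2$ in place of $u$.*

*Proof.* We work on the events of Lemmas 2.1 and 2.3. The count $\mathcal N_n(E)$ is the index of
$$
\mathfrak q(v)=\varsigma\,v^\top(\widehat\Omega-\lambda_*I_n)v-E\|v\|^2 .
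$$

**Step 1.** For $\psi\in H$, define $J\psi\in\ell^2(\mathbb Z)$ by
$$
(J\psi)_t=\sqrt{d\kappa}\,\operatorname{Re}\{e^{i\theta_0t}\psi(\kappa t)\}.
$$
Let $v=J\psi$. In the product $(\mathcal Lv)_t\underline v_t$, replace each $\psi(\kappa(t-k))$ by $\psi(\kappa t)$. The identity $2\operatorname{Re}\alpha\operatorname{Re}\alpha'=\operatorname{Re}(\bar\alpha\alpha')+\operatorname{Re}(\alpha\alpha')$ shows that $-2\varsigma$ times the result equals
$$
\kappa\big\{|\psi(\kappa t)|^2\gamma_0+(d-1)\operatorname{Re}\big(e^{2i\theta_0t}\psi(\kappa t)^2\gamma_1\big)\big\}.
$$
We have $\kappa\sum_t|\psi(\kappa t)|^2\le C\|\psi\|_H^2$ and $\kappa\sum_t|\psi(\kappa t)-\psi(\kappa t-\kappa)|^2\le\kappa^2\|\psi\|_H^2$. Therefore,
$$
-2\varsigma(\mathcal Lv)_t\,\underline v_t=\frac{\sqrt3\,\sigma\kappa}{4}\,V_t^\top F(\psi(\kappa t))+\mathrm{err}_t,\qquad \sum_t\|\mathrm{err}_t\|\le C\kappa\|\psi\|_H^2. \tag{2.5}
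$$
Replacing $\kappa F(\psi(\kappa t))$ by the integral of $F(\psi)$ over $(\kappa(t-1),\kappa t)$ adds an error of the same order. Write $\widetilde X=X_{\widetilde W}^{[0,T]}$. By (2.1) and (2.3),
$$
\big|N(J\psi)-(E/u)\widetilde X(\psi)\big|\le C(\beta_n\kappa+\beta_n^2)\|\psi\|_H^2\le C\epsilon_nE\|\psi\|_H^2. \tag{2.6}
$$
By (2.2) and Lemma 2.3,
$$
\big|\widetilde X(\psi)-X_W^{[0,T]}(\psi)\big|\le C\epsilon_nu\|\psi\|_H^2. \tag{2.7}
$$

**Step 2.** Call $\psi$ *band-limited* if $\hat\psi$ is supported in $[-\kappa^{-3/4},\kappa^{-3/4}]$. By the sampling theorem, $J$ maps the band-limited functions, with the $L^2$ norm, isometrically onto the real sequences with frequencies within $\kappa^{1/4}$ of $\pm\theta_0$. At such frequencies,
$$
|f(\theta)-\lambda_*|=c(\theta\mp\theta_0)^2\{1+O(\kappa^{1/4})\}.
$$
Hence, for band-limited $\psi$,
$$
Q(J\psi)+E\|J\psi\|^2=\{1+O(\kappa^{1/4})\}E\|\psi\|_H^2. \tag{2.8}
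$$
At all other frequencies, $|f-\lambda_*|\ge C^{-1}\kappa^{1/2}$.

**Step 3.** We prove the upper bound. Given $v\in\mathbb R^n$, decompose $\tilde v=J\psi+v'$, where $\psi$ is band-limited and $v'$ carries the remaining frequencies. This decomposition is linear in $v$, and it is orthogonal for both $Q$ and $\|\cdot\|^2$. The form $N$ has norm at most $C\beta_n=o(\kappa^{1/2})$, so
$$
N(\tilde v)\le N(J\psi)+C\beta_n\big(\|J\psi\|\|v'\|+\|v'\|^2\big)\le N(J\psi)+C\beta_n^2\kappa^{-1/2}\|\psi\|_H^2+Q(v').
$$
Here $\beta_n^2\kappa^{-1/2}\asymp\epsilon_n^2E$. Lemma 2.2 and (2.6)–(2.8) now give
$$
\mathfrak q(v)\le N(\tilde v)-Q(\tilde v)-E\|\tilde v\|^2\le\frac Eu\Big\{X_W^{[0,T]}(\psi)-(1-C\epsilon_n)u\|\psi\|_H^2\Big\}.
$$
Comparing indices gives the upper bound.

**Step 4.** We prove the lower bound. Let $\Pi$ be the Fourier multiplier $\chi(\kappa^{3/4}\xi)$, where $\chi$ is smooth and even, takes values in $[0,1]$, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Let $\psi$ be supported in $[1,T-1]$. Then
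$$
\|\Pi\psi\|_H\le\|\psi\|_H,\qquad \|\psi-\Pi\psi\|_{L^2}\le2\kappa^{3/4}\|\psi\|_H .
$$
The derivative of $\widetilde W$ is bounded by $C\sqrt{\log n/\kappa}$, so $|\widetilde X(\psi)-\widetilde X(\Pi\psi)|\le C\epsilon_nu\|\psi\|_H^2$.

Let $v$ agree with $J\Pi\psi$ for $1\le t\le n-p$ and vanish elsewhere. The kernel of $\Pi$ is a Schwartz function on the scale $\kappa^{3/4}$. Hence $\|v-J\Pi\psi\|\le C\kappa^{10}\|\psi\|_H$. The forms $N$ and $Q$ are bounded, so this truncation is negligible. The equality in Lemma 2.2 and (2.6)–(2.8) give
$$
\mathfrak q(v)\ge\frac Eu\Big\{X_W^{[0,T]}(\psi)-(1+C\epsilon_n)u\|\psi\|_H^2\Big\}.
$$
This proves the lower bound. For $2\widehat\Omega-\Omega_0$, replace $N$ by $2N$ throughout. $\square$

### 2.4 Proof of Theorem 1.1

(i) Take $E=\gamma\delta_n$ for a constant $\gamma>0$. Then $u^2/2=\gamma^{3/2}\ell_n$ and $\log T\sim\ell_n$. For each fixed $\mu$, the large solution $u_\mu$ of $T\Psi(u_\mu)=\mu$ satisfies $u_\mu^2/2\sim\ell_n$. Both indices are nonincreasing in $u$. If $\gamma>1$, apply Proposition 2.1 and Theorem 2.1, and let $\mu\to0$. This gives $\mathcal N_n(E)=0$ w.h.p. If $\gamma<1$, let $\mu\to\infty$ to get $\mathcal N_n(E)\ge1$ w.h.p.

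(ii) Take $E=q_n(x)$. Then $u^2/2=\ell_n^*+x$ and $T=e^{\ell_n}(\ell_n^*+x)^{1/3}$, so $T\Psi(u)\to e^{-x}$. Since $u^2\epsilon_n\to0$, the same limit holds with $(1\pm C\epsilon_n)u$ in place of $u$. By Theorem 2.1, both bounds in Proposition 2.1 have the asserted Poisson limit.

(iii) The pooled estimator has error $B^{-1/2}(\sum_t\widehat\Gamma_t)^{-1}\sum_tU_t=O_P((nB)^{-1/2})$. By the implicit function theorem and the evenness of $f$, Assumption 1.1 holds with the same $d$ in a neighborhood of $\underline\phi$. On this neighborhood, $\lambda_*$, $c$, $\sigma$ and $C_d$ are smooth. The estimated cutoff therefore differs from $\lambda_*+\varsigma q_n(x)$ by $O_P((nB)^{-1/2})$.

For fixed $h\neq0$, we have $|q_n(x+h)-q_n(x)|\asymp B^{-2/3}\ell_n^{-1/3}$. The ratio of this quantity to $(nB)^{-1/2}$ has order $e^{\ell_n/2}\ell_n^{-1/3}\to\infty$. Thus, w.h.p., the estimated cutoff lies between the cutoffs for $x-h$ and $x+h$. Apply (ii) and let $h\to0$. $\square$

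## 3 Outlier detection and proof of Theorem 1.2

### 3.1 Power of the test

Apply the second part of Proposition 2.1 with $E=3\delta_n$. Then $(u/2)^2/2=(3^{3/2}/4)\ell_n$, and $3^{3/2}/4>1$. The argument for Theorem 1.1(i) shows that $D(2\widehat\Omega-\Omega_0)\le3\delta_n$ w.h.p. under the null model.

Now consider a model in $\mathcal P_K((1+\varepsilon)\delta_n)$, and let $v$ be a unit vector that attains $D(\Omega)$. Put
$$
Q_0=\varsigma(\lambda_*-v^\top\Omega_0v)\ge0,\qquad N_0=\varsigma\,v^\top(\widehat\Omega-\Omega)v .
$$
Using $v$ as a trial vector, we have
$$
D(\widehat\Omega)\ge(1+\varepsilon)\delta_n+N_0,\qquad D(2\widehat\Omega-\Omega_0)\ge2\delta_n+Q_0+2N_0. \tag{3.1}
$$

By Lemma 2.2, $Q(\tilde v)\le Q_0$ and $\|\tilde v\|\le C$. For any $h>0$, Fourier inversion and the Cauchy–Schwarz inequality give
$$
\|v\|_\infty^2\le\{Q(\tilde v)+h\|\tilde v\|^2\}\,\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathrm d\theta}{|f(\theta)-\lambda_*|+h}\le C(Q_0+h)h^{-1/2}.
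$$
Taking $h=Q_0+\delta_n$, we get $\|v\|_\infty\le C(Q_0+\delta_n)^{1/4}$.

Replace $\eta_t$ by $\eta_tI_{G_t}$ in (2.1), which changes nothing w.h.p. By Lemma 2.1 and $\|Lv\|^2\le K$, the first term then has variance at most $C\|v\|_\infty^2/B$. The second term has mean at most $C/B$. Since $B^{-1/2}\delta_n^{-3/4}\asymp\ell_n^{-1/2}$, we obtain, uniformly over the class,
$$
N_0=O_P\big(B^{-1/2}(Q_0+\delta_n)^{1/4}+B^{-1}\big)=O_P(\ell_n^{-1/2})\,(Q_0+\delta_n).
$$
If $Q_0\le2\delta_n$, the first bound in (3.1) exceeds $(1+\varepsilon/2)\delta_n$ w.h.p. If $Q_0>2\delta_n$, the second bound exceeds $3\delta_n$ w.h.p. This proves (i).

### 3.2 The lower bound

We place one least favorable change at a random location, following the usual mixture method (see Ingster and Suslina, 2003).

Let $E=(1-\varepsilon)\delta_n$, with $\kappa$ and $u$ as in Section 2.3, so that $u^2=2(1-\varepsilon)^{3/2}\ell_n$. Fix a small $h>0$. The function $\psi=\operatorname{sech}$ satisfies $\|F(\psi)\|_{L^2}=\|\psi\|_H^2$. Hence there is a smooth, compactly supported real function $\psi$ with $\|\psi\|_H=1$ and $\|F(\psi)\|_{L^2}\ge1-h$. Put
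$$
v=J\psi,\qquad a_t=-2\varsigma(\mathcal Lv)_t\,\underline v_t,\qquad \mathcal V=\sum_ta_t^\top\Gamma^{-1}a_t .
$$
For this $\psi$, the error in (2.5) is $O(\kappa^2)$ uniformly in $t$. By (2.4) and summation by parts,
$$
\mathcal V\sim\frac{3\sigma^2\kappa}{16}\|F(\psi)\|_{L^2}^2=\frac{BE^2}{u^2}\|F(\psi)\|_{L^2}^2 .
$$
Moreover, $\|J\psi-J\Pi\psi\|=O(\kappa^{10})$, so (2.8) gives $Q(v)+E\|v\|^2\sim E$.

Define $\Delta_t=(1+h)E\mathcal V^{-1}\Gamma^{-1}a_t$. These vectors are $O(\kappa^2)$, and they vanish outside a window of length $O(1/\kappa)$. Translate $v$ and $\Delta$ together to $m\asymp n\kappa$ disjoint windows in $[n/2,n-p]$. Note that $\log m\sim\ell_n$. Let $P_i$ be the model with $\underline\phi_t=\underline\phi+\Delta_t$ in the $i$th window and $\underline\phi_t=\underline\phi$ elsewhere.

The precision matrix $\Omega$ of $P_i$ satisfies $\|\Omega-\Omega_0\|=o(1)$ and
$$
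\varsigma\,v^\top(\Omega-\lambda_*I_n)v=\sum_ta_t^\top\Delta_t-Q(v)+O(\kappa^4)=(1+h)E-Q(v)+o(E)\ge E\|v\|^2 .
$$
Hence $P_i\in\mathcal P_K(E)$ for large $n$. If $h$ is small enough, then for large $n$,
$$
B\sum_t\Delta_t^\top\Gamma\Delta_t=\frac{(1+h)^2BE^2}{\mathcal V}\le2(1-\varepsilon)\ell_n. \tag{3.2}
$$

Under $P_0$, the likelihood ratio of $P_i$ is
$$
\Lambda_i=\exp\sum_t\Big(\sqrt B\,\Delta_t^\top U_t-\frac B2\,\Delta_t^\top\widehat\Gamma_t\Delta_t\Big),
$$
where the sum is over the $i$th window. Put $s=1+\varepsilon/3$. Define $\Lambda_i'$ in the same way, but omit the times at which $s\Gamma-\widehat\Gamma_t$ is not positive semidefinite. By Lemma 2.1 and $\Gamma_t\to\Gamma$, we have $\Lambda_i'=\Lambda_i$ for all $i$ w.h.p.

Given the past, $U_t$ is $N(0,\widehat\Gamma_t)$. Hence the variables $\Lambda_i'-1$ are martingale differences in $i$. Successive conditioning and (3.2) give
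$$
\mathbb E_0(\Lambda_i')^s\le\exp\{s^2(s-1)(1-\varepsilon)\ell_n\}.
$$
Since $1<s<2$, Burkholder's inequality yields
$$
\mathbb E_0\Big|\frac1m\sum_i(\Lambda_i'-1)\Big|^s\le Cm^{1-s}\exp\{s^2(s-1)(1-\varepsilon)\ell_n\}\to0,
$$
because $s^2(1-\varepsilon)<1$. Thus $m^{-1}\sum_i\Lambda_i\to1$ in $P_0$-probability. This average is nonnegative and has mean one, so it also converges in $L^1$. The total variation distance between $P_0$ and $m^{-1}\sum_iP_i$ therefore tends to zero, which proves (ii). $\square$

## 4 Outliers of the SCM and proof of Theorem 1.3

By Lemma 2.1, $\|\widehat\Omega-\Omega\|=O_P(\beta_n)$. Hence, w.h.p., $\lambda_i(\widehat\Omega)$ is the only eigenvalue of $\widehat\Omega$ within a fixed distance of $v^\top\widehat\Omega v$. The Kato–Temple inequality gives
$$
|\lambda_i(\widehat\Omega)-v^\top\widehat\Omega v|\le C\|(\widehat\Omega-\Omega)v\|^2\le\frac CB\sum_t\big\{\|\underline v_t\|^2+(Lv)_t^2\big\}\|\eta_t\|^2=O_P(B^{-1}).
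$$
The second inequality uses $\widehat\Omega-\Omega=\widehat L^\top(\widehat L-L)+(\widehat L-L)^\top L$.

The second term in (2.1) is also $O_P(B^{-1})$. In the first term, we may replace $\eta_t$ by $\Gamma_t^{-1}U_t$, because the vectors $(\eta_t-\Gamma_t^{-1}U_t)I_{G_t}$ are martingale differences with conditional covariance $O(\beta_n^2)$. Therefore,
$$
\sqrt B\,\{\lambda_i(\widehat\Omega)-\lambda_i(\Omega)\}=B^{-1/2}\sum_{j=1}^B\Big(-2\sum_t(Lv)_t\,\underline v_t^\top\Gamma_t^{-1}x_{j,t}z_{j,t}\Big)+o_P(1).
$$
The summands are i.i.d. in $j$, with mean zero and variance $\Xi_n$. Their fourth moments are bounded, since $\sum_t|(Lv)_t|\,\|\underline v_t\|\le C$. Lyapunov's theorem completes the proof. $\square$

## 5 Proof of Theorem 2.1

The main task is to prove the following estimate on short intervals.

**Proposition 5.1.** *Let $u\to\infty$ and $u\le T_0\le u^4$, and write $\mathcal I_0=\mathcal I_0([0,T_0],u)$. Then*
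$$
P(\mathcal I_0\ge1)\sim T_0\Psi(u),\qquad P(\mathcal I_0\ge2)=o(T_0\Psi(u)).
$$

Steps 1–6 prove the proposition, and Step 7 deduces the theorem. Constants in this section depend only on $r$.

### Step 1

We introduce the optimal potentials. Let $S=\operatorname{sech}$, so that $\|S\|_H^2=8/3$ and $\int S^4=4/3$. The sharp Sobolev inequality $\int|\psi|^4\le\frac3{16}\|\psi\|_H^4$ (Sz.-Nagy, 1941) reads
$$
\|F(\psi)\|_{L^2}\le\|\psi\|_H^2 .
$$
Equality holds only for scalar multiples of translates of $S$. Normalized extremizing sequences are relatively compact in $H$ up to translations (Lions, 1984).

Let $\tau=x\in\mathbb R$ if $d=1$, and let $\tau=(x,\omega)\in\mathbb R\times(\mathbb R/2\pi\mathbb Z)$ if $d=2$. Taking $\omega=0$ when $d=1$, put
$$
h_\tau=\tfrac38F\big(e^{i\omega/2}S(\cdot-x)\big),\qquad Z(\tau)=\int\langle h_\tau,\mathrm dW\rangle .
$$
Each $h_\tau$ is a unit vector in $L^2$, and $Z$ is a smooth stationary Gaussian field. Its covariance $\rho(\tau)=\langle h_0,h_\tau\rangle$ is less than one for $\tau\neq0$ and tends to zero as $|x|\to\infty$. Since $\frac34\int\{(S^2)'\}^2=\frac45$, the matrix $M=-\nabla^2\rho(0)=\operatorname{var}\nabla Z$ equals $4/5$ if $d=1$ and $\operatorname{diag}(4/5,r)$ if $d=2$.

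For a path $w$, define
$$
\|w\|_*=\sup_{k\in\mathbb Z}\,(1+|k|/T_0)^{-1}\operatorname*{osc}_{[k,k+1]}(w).
$$
We identify a function $g\in L^2$ with its primitive, so that $\|g\|_*\le\|g\|_{L^2}$. A union bound shows that the median of $\|W\|_*$ is $O(\sqrt{\log u})$. By (2.2),
$$
\Big|\int\langle g,\mathrm dw\rangle\Big|\le C\|w\|_*\int(1+|x|/T_0)(|g|+|g'|)\,\mathrm dx. \tag{5.1}
$$

### Step 2

We show that a positive index forces $W$ to resemble some $uh_\tau$. Precisely, for every $\epsilon>0$ there is $\epsilon'>0$ such that, for large $u$ and outside an event of probability at most $e^{-(1+\epsilon')u^2/2}$,
$$
\mathcal I_0\ge1\quad\Longrightarrow\quad\|W-uh_\tau\|_*<\epsilon u\ \text{ for some $\tau$ with $x\in[0,T_0]$}. \tag{5.2}
$$

The Gaussian isoperimetric inequality (Borell, 1975) shows that, outside such an event, $W=w+g$ with $\|w\|_*\le C\sqrt{\log u}$ and $\|g\|_{L^2}\le(1+\epsilon')u$. Suppose that $\psi$ is supported in $[0,T_0]$, that $\|\psi\|_H^2=8/3$, and that $X_W(\psi)>u\|\psi\|_H^2$. By (5.1),
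$$
\langle\tfrac38F(\psi),g/u\rangle\ge1-o(1).
$$
Since $\|\frac38F(\psi)\|_{L^2}\le1$, it follows that
$$
\|\tfrac38F(\psi)\|_{L^2}\ge\frac{1-o(1)}{1+\epsilon'},\qquad \|g/u-\tfrac38F(\psi)\|_{L^2}^2\le3\epsilon' .
$$
If $\epsilon'$ is small, compactness shows that $\psi$ is as close as we wish in $H$ to some $\pm e^{i\omega/2}S(\cdot-x)$. In particular, $\psi(x)\ne0$, so $x\in[0,T_0]$. Moreover, $g/u$ is close to $h_\tau$ in $L^2$. This proves (5.2).

### Step 3

We reduce the problem to counting critical points. Fix a small $\epsilon>0$, and let $A_\tau=\{\|W-uh_\tau\|_*<\epsilon u\}$. Let $\mathcal C$ be the number of points $\tau$ with $x\in(-1,T_0+1)$ such that $\nabla Z(\tau)=0$ and $A_\tau$ occurs.

On $A_\tau$, inequality (5.1) shows that $Z/u$ is within $C\epsilon$ of $\rho(\cdot-\tau)$ in the $C^2$ norm on $\{-2\le x\le T_0+2\}$. Two counted points are therefore within $C\sqrt\epsilon$ of each other, in a ball on which $Z$ is strictly concave. Hence $\mathcal C\le1$.

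Next, apply (5.2) with $\epsilon_1\ll\epsilon^2$ in place of $\epsilon$. Then $Z$ has a local maximum within $C\sqrt{\epsilon_1}$ of the point given by (5.2), and this maximum is counted. Thus
$$
P(\mathcal I_0\ge1,\ \mathcal C\ne1)=o(T_0\Psi(u)). \tag{5.3}
$$

We use the weighted Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4). On a bounded parameter set, it states that
$$
\mathbb E\sum_{\nabla Z(\tau)=0}G(\tau,W)=\int p_{\nabla Z(\tau)}(0)\,\mathbb E\big[|\det\nabla^2Z(\tau)|\,G(\tau,W)\,\big|\,\nabla Z(\tau)=0\big]\,\mathrm d\tau
$$
for bounded continuous $G$, where $p_{\nabla Z(\tau)}$ is the density of $\nabla Z(\tau)$. Both sides define finite measures, so the identity extends to bounded Borel $G$. On $A_\tau$, we have $|\det\nabla^2Z(\tau)|=\{1+O(\epsilon)\}u^d\det M$. Consequently,
$$
P(\mathcal I_0\ge1,\ \mathcal C=1)=\{1+O(\epsilon)\}\frac{u^d\sqrt{\det M}}{(2\pi)^{d/2}}\int P\big(A_\tau,\ \mathcal I_0\ge1\,\big|\,\nabla Z(\tau)=0\big)\,\mathrm d\tau. \tag{5.4}
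$$

Under this conditioning, $W=zh_\tau+W^\perp$. Here $z\sim N(0,1)$ is independent of $W^\perp$, and $W^\perp$ is obtained from $W$ by removing the components along $h_\tau$ and its first derivatives in $\tau$. On $A_\tau$, we have $|z-u|+\|W^\perp\|_*\le C\epsilon u$.

### Step 4

We expand the form around the optimizer. Translate and rotate so that $\tau=0$. This changes $\|\cdot\|_*$ by at most a constant factor.

Let $\chi_k$, $k\ge1$, be the multiple of the associated Legendre function $P_k^1(\tanh x)$ with $\|S\chi_k\|_{L^2}=1$. These functions decay exponentially and satisfy
$$
-\chi_k''+\chi_k=\nu_kS^2\chi_k,\qquad \nu_k=k(k+1).
$$
The functions $S\chi_k$ form an orthonormal basis of $L^2(\mathbb R)$. The functions $\chi_k$ form an orthogonal basis of the real Sobolev space, with $\|\chi_k\|_H^2=\nu_k$. Moreover, $S\chi_1\propto S^2$ and $S\chi_2\propto(S^2)'$.

Write $\psi=sS+\zeta$, where $s\in\mathbb R$ and $\zeta\perp S$ in $H$, and expand
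$$
\zeta=\sum_{k\ge2}\alpha_k\chi_k+i\sum_{k\ge1}\alpha_k'\chi_k .
$$
All primed terms are absent if $d=1$. Since $\langle F(\psi),h_0\rangle=2\int S^2\{(\operatorname{Re}\psi)^2+(1-2r)(\operatorname{Im}\psi)^2\}$, we have
$$
\|\psi\|_H^2-\langle F(\psi),h_0\rangle=\mathcal H(\zeta):=\sum_{k\ge2}(\nu_k-2)\alpha_k^2+\sum_{k\ge1}(\nu_k-2+4r)(\alpha_k')^2\ge C^{-1}\|\zeta\|_H^2 .
$$
Also, $X_{W^\perp}(S)=0$. Therefore,
$$
X_W(\psi)-z\|\psi\|_H^2=-z\mathcal H(\zeta)+2s\,\mathfrak l(\zeta)+X_{W^\perp}(\zeta), \tag{5.5}
$$
where $\mathfrak l$ is the continuous linear functional
$$
\mathfrak l(\zeta)=\tfrac4{\sqrt3}\Big(\sum_k\alpha_kg_k+\sqrt r\sum_k\alpha_k'g_k'\Big),
$$
$$
g_k=\int S\chi_k\,\big(\sqrt{1-r}\,\mathrm dW_1^\perp+\sqrt r\,\mathrm dW_2^\perp\big),\qquad g_k'=\int S\chi_k\,\mathrm dW_3^\perp .
$$
The removed components are exactly $g_1$, $g_2$ and $g_1'$, which therefore vanish. The remaining coefficients are independent standard normal variables. Hence
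$$
\sup_{\zeta\neq0}\frac{\mathfrak l(\zeta)^2}{\mathcal H(\zeta)}=\frac83R,\qquad R=\sum_{k\ge3}\frac{2g_k^2}{\nu_k-2}+\sum_{k\ge2}\frac{2r(g_k')^2}{\nu_k-2+4r}. \tag{5.6}
$$
The coefficients in $R$ are summable and at most $1/4$. Thus $\mathbb Ee^{tR}<\infty$ for $t<2$.

### Step 5

We bound the conditional probability in (5.4) from both sides.

*Upper bound.* Suppose that $A_\tau$ occurs and that $\psi$ is supported in the translated interval. Outside $[-2T_0,2T_0]$, we have $\zeta=-sS$, which decays exponentially. Hence (5.1) gives $|X_{W^\perp}(\zeta)|\le C\epsilon u\|\zeta\|_H^2$. By (5.5), (5.6) and $\|\psi\|_H^2\ge\frac83s^2$,
$$
X_W(\psi)-z\|\psi\|_H^2\le-(1-C\epsilon)u\mathcal H(\zeta)+2|s|\sqrt{\tfrac83R\,\mathcal H(\zeta)}\le(1+C\epsilon)\frac Ru\|\psi\|_H^2 .
$$
Thus $\mathcal I_0\ge1$ implies $z>u-(1+C\epsilon)R/u$. The variable $t=u(z-u)$ has density
$$
\pi_u\,e^{-t-t^2/(2u^2)},\qquad \pi_u=\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u}.
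$$
The conditional probability is therefore at most $\pi_u\,\mathbb Ee^{(1+C\epsilon)R}$.

On the subspace $s=0$, which has codimension at most one, (5.5) gives
$$
X_W(\psi)-u\|\psi\|_H^2\le(C\epsilon-C^{-1})u\|\psi\|_H^2\le0 .
$$
This is a pathwise bound, valid at any counted point. Hence $\mathcal C=1$ implies $\mathcal I_0\le1$. Together with (5.3), this proves the second assertion of Proposition 5.1.

*Lower bound.* Consider the points $\tau$ with $x\in[\sqrt{T_0},T_0-\sqrt{T_0}]$. After translation and rotation, the law of $W^\perp$ depends on neither $\tau$ nor $u$. Almost surely, its oscillation on $[k,k+1]$ is $O(\sqrt{\log(2+|k|)})$. Fix such a path, fix $t$, and put $z=u+t/u$. Then $A_\tau$ occurs for all large $u$.

Let $\zeta\perp S$ be a finite combination of the basis functions, and take $\psi=S+\zeta/u$. By (5.5),
$$
u\big\{X_W(\psi)-u\|\psi\|_H^2\big\}\to\tfrac83t-\mathcal H(\zeta)+2\,\mathfrak l(\zeta).
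$$
Cutting $\psi$ off smoothly, so that it is supported in $[-\sqrt{T_0},\sqrt{T_0}]$, does not change this limit. The supremum of the limit over $\zeta$ is $\frac83(t+R)$. Hence, if $t>-R$, then $\mathcal I_0\ge1$ for all large $u$, uniformly in $\tau$. By Fatou's lemma, the conditional probability is at least
$$
\{1-o(1)\}\,\pi_u\,\mathbb E\int_{-R}^\infty e^{-t}\,\mathrm dt=\{1-o(1)\}\,\pi_u\,\mathbb Ee^R .
$$

### Step 6

We evaluate the constant. Insert both bounds into (5.4), use (5.3), and let $\epsilon\to0$. This gives
$$
P(\mathcal I_0\ge1)\sim T_0\,(2\pi)^{(d-3)/2}\sqrt{\det M}\;\mathbb Ee^R\;u^{d-1}e^{-u^2/2}.
$$
By (5.6),
$$
(\mathbb Ee^R)^2=\prod_{k\ge3}\frac{(k-1)(k+2)}{(k-2)(k+3)}\ \prod_{k\ge2}\Big(1+\frac{4r}{(k-1)(k+2)}\Big).
$$
The first product telescopes to $5$. Since $\det M=\frac45r^{d-1}$, we obtain $P(\mathcal I_0\ge1)\sim T_0\Psi(u)$ with the constants in (1.2). This proves Proposition 5.1.

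### Step 7

We pass to long intervals. Let $T_0=u^3$, $m=\lfloor T/T_0\rfloor-2$, and $I_j=[jT_0,(j+1)T_0]$ for $1\le j\le m$. The variables $\mathcal I_0(I_j,u)$ are i.i.d. By Proposition 5.1, their sum converges to a Poisson variable with mean $\mu$. Moreover,
$$
\sum_j\mathcal I_0(I_j,u)\le\mathcal I_0([1,T-1],u)\le\mathcal I([0,T],u).
$$

For the reverse bound, we use the IMS localization formula. Cover $\mathbb R$ by the intervals $I_j$, by $m+1$ intervals of length $2u^2$ centered at their endpoints, and by the two remaining half-lines. Choose a smooth partition $\sum_i\vartheta_i^2=1$ subordinate to this cover, with $\sum_i(\vartheta_i')^2\le Cu^{-4}$. Then
$$
F(\psi)=\sum_iF(\vartheta_i\psi),\qquad \sum_i\|\vartheta_i\psi\|_H^2\le(1+Cu^{-4})\|\psi\|_H^2 .
$$
Put $u'=u/(1+Cu^{-4})$, so that $\Psi(u')\sim\Psi(u)$. It follows that $\mathcal I([0,T],u)$ is at most the sum, over the members of the cover, of the index of $X_W^{[0,T]}(\psi)-u'\|\psi\|_H^2$ on the functions supported in that member.

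By Proposition 5.1, the short intervals contribute with probability $O(mu^2\Psi(u))=O(1/u)$. Each half-line meets $[0,T]$ in an interval of length at most $2T_0$. On the half-lines, (2.2) gives $|X_W^{[0,T]}(\psi)|\le O_P(\sqrt{\log u})\|\psi\|_H^2$, so they contribute nothing w.h.p. Therefore, w.h.p.,
$$
\mathcal I([0,T],u)\le\sum_j\mathcal I_0(I_j,u').
$$
The right-hand side has the same Poisson limit. $\square$

## 6 Concluding remarks and extensions

Theorem 1.1 shows that $\widehat\Omega$ has eigenvalues outside the bulk w.h.p. even when nothing has changed. Estimated outliers must therefore be compared with the threshold $q_n(x)$, and not with the edge itself. The theorem treats one edge at a time. Testing each edge at level $\alpha/2$ gives a test of asymptotic level at most $\alpha$. We have not derived the joint law of the two edges, nor studied the accuracy of the approximation in finite samples.

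The optimality in Theorem 1.2 refers to the distance of the outlier from the bulk, with the constant-coefficient model as the null hypothesis. It says nothing about changes that create no outlier. If a change is known to occur at a single time point, a direct scan of the estimated coefficients is preferable. For example, an increase of $|\rho|$ by a small amount $h$ at one time creates outliers at a distance of order $h^2$ (Yang, 2021, Theorem 3.1), while the scan detects any $h\gg\sqrt{\log n/B}$.

Assumption 1.1 excludes ties between extrema, flat extrema, and the frequency $\pi/2$, at which (2.4) can fail. These cases lead to different limiting operators and are not covered. The exponent $13$ in Assumption 1.2(a) comes from the comparison argument, and we do not expect it to be optimal.

## Appendix A. Proof of Lemma 2.3

Call a sequence *negligible* if, w.h.p., its sums over all blocks of at most $2/\kappa$ consecutive times are $O(\kappa^{-1/4}\sqrt{\log n})$. Changing $V_t\eta_t$ by a negligible sequence changes the oscillations of $\widetilde W$ on unit intervals by $O(\kappa^{1/4}\sqrt{\log n})$.

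**Step 1.** For $t>p$, let $\xi_t=\widehat\Gamma_t^{-1/2}U_t$, with $\xi_t=0$ if $\widehat\Gamma_t$ is singular. For $t\le p$, let $\xi_t$ be independent standard normal vectors. We have $\|\Gamma_t-\Gamma\|\le C\varrho^t$ for some $\varrho<1$. By Lemma 2.1, w.h.p., for all $t$,
$$
\|\eta_t-\Gamma^{-1/2}\xi_t\|\le C(\beta_n+\varrho^t)\sqrt{\log n}.
$$
Since $\beta_n/\kappa\to0$, the sequence $V_t(\eta_t-\Gamma^{-1/2}\xi_t)$ is negligible.

**Step 2.** We construct i.i.d. vectors $g_t\sim N(0,I_p)$ such that $V_t\Gamma^{-1/2}(\xi_t-g_t)$ is negligible. For Gaussian innovations, $\xi_t$ is standard normal given the past, and we take $g_t=\xi_t$. We make the same choice for $t\le p$ in all cases.

Now suppose that Assumption 1.2(a) holds, and let $t>p$. Let $G_t'$ be the intersection of $G_t$ with $\{B^{-1}\sum_j\|x_{j,t}\|^3\le C\}$. This event is determined by the past. W.h.p., $\max_{j,t}\|x_{j,t}\|\le C\sqrt{\log n}$. Truncation at this level and Hoeffding's inequality show that all the events $G_t'$ occur w.h.p.

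On $G_t'$, and given the past, $\xi_t$ is a sum of independent centered vectors whose third absolute moments add up to at most $CB^{-1/2}$. It has covariance $I_p$ and is uniformly sub-Gaussian.

Yurinskii's theorem (Pollard, 2002, Chapter 10, Theorem 10) states the following. If a sum $\xi$ of independent centered $p$-vectors has total third absolute moment $\beta$, then for each $\delta>0$ it can be coupled to a centered normal vector $g$ with the same covariance so that
$$
P(\|\xi-g\|>3\delta)\le C\varpi(1+|\log\varpi|/p),\qquad \varpi=p\beta\delta^{-3}.
$$
Take $\delta=B^{-1/12}$. Hölder's inequality and the bound on the eighth moments give
$$
\mathbb E\|\xi-g\|^2\le9B^{-1/6}+C(B^{-1/4}\log B)^{3/4}\le CB^{-1/6}.
$$
An optimal coupling for the quadratic cost satisfies the same bound, and it can be chosen measurably in the past (Villani, 2009, Corollary 5.22). Use this coupling, with independent auxiliary randomization, to define $g_t$ on $G_t'$. Outside $G_t'$, let $g_t$ be an independent standard normal vector.

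Then the $g_t$ are i.i.d. standard normal. In the enlarged filtration, the vectors $(\xi_t-g_t)I_{G_t'}$ are conditionally sub-Gaussian martingale differences with conditional variance at most $CB^{-1/6}$. Truncating them at $C\sqrt{\log n}$ changes nothing w.h.p., and it shifts their conditional means by at most $n^{-10}$. By the martingale Bernstein inequality of Freedman (1975) and a union bound, all the relevant block sums are w.h.p. at most
$$
C\big\{(\kappa^{-1}B^{-1/6}\log n)^{1/2}+(\log n)^{3/2}\big\}.
$$
This is $O(\kappa^{-1/4}\sqrt{\log n})$, because $B^{-1/6}\le C\kappa^{1/2}$ and $\kappa^{1/4}\log n\to0$.

**Step 3.** Continue the sequence $g_t$ beyond $n$, and divide time into blocks of length $m=\lceil\kappa^{-1/2}\rceil$. The block sums $Y_i=\sum_tV_t\Gamma^{-1/2}g_t$ are independent Gaussian vectors. By (2.4), their covariances are $\Sigma_i=mI_{2d-1}+O(1)$. Hence $Y_i'=\sqrt m\,\Sigma_i^{-1/2}Y_i$ has covariance $mI_{2d-1}$, and $Y_i-Y_i'$ has covariance $O(1/m)$.

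Let $W$ be a Brownian motion whose increments over the consecutive intervals of length $\kappa m$ are $\sqrt\kappa\,Y_i'$. A unit interval contains $O(1/(\kappa m))$ of these intervals. The corresponding partial sums of $\sqrt\kappa(Y_i-Y_i')$ therefore have variance $O(m^{-2})=O(\kappa)$.

Within each block, both $W$ and the path built from the $g_t$ oscillate by at most $C\sqrt{\kappa m\log n}$, simultaneously for all blocks w.h.p. Since $\kappa m\asymp\kappa^{1/2}$, Gaussian tail bounds and Steps 1 and 2 prove the lemma. $\square$
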